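\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\RD}{\mathcal{R}_{\mathcal{D}}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Size of Taylor Lyapunov Networks\\ for Maximal Regions of Attraction on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a neural network must be to approximate a maximal Lyapunov function on a compact domain while being itself a Lyapunov function. Barreau and Bastianello proved that their Taylor Lyapunov networks can do this for every accuracy $\eps$, with no bound on the size. For a $C^r$ system in dimension $n$, with $r\ge2$, we show that $\eps^{-n\kappa/r}$ bits of weights suffice, up to logarithmic factors. Here $\kappa\ge1$ compares the expansion of the flow with the running cost. No condition is placed on the boundary of the region of attraction. For Gevrey data, which are available for every analytic vector field, a polylogarithmic size suffices. We then show that the exponent $n\kappa/r$ cannot be lowered in any dimension $n\ge3$, for this or any other family of certificates. Finally, on the systems that give the lower bound, uniform approximation alone is possible with the exponent $n\kappa/(r+1)$. The Lyapunov inequality can therefore cost a polynomial factor in size.
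\end{abstract}

\section{Introduction}

The region of attraction (RoA) of a stable equilibrium is a sublevel set of a maximal Lyapunov function \citep{zubov,vannelli}. Such a function is rarely explicit, and it is now often replaced by a neural network \citep{liu2025}. The network certifies a region only if it satisfies the Lyapunov inequalities exactly. To this end, \citet{bb} introduced Taylor Lyapunov networks. Their main result (Theorem~5 and Corollary~1) states that a maximal Lyapunov function $W$ on a compact domain is a uniform limit of such networks, each of which is a Lyapunov function on that domain. It does not say how large the networks are, and two difficulties stand in the way of a bound.

First, $W$ is not as smooth as the vector field. The boundary of the RoA may be fractal, and $W$ may then be far from Lipschitz even for a $C^\infty$ system. Rates based on the regularity of the target do not improve with the regularity of the system.

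Second, the orbital derivative must keep its sign, although its margin vanishes both at the origin and at the boundary of the RoA. Controlling it through an approximation of the full gradient wastes a derivative.

\subsection{Related works}

\textit{Universal approximation.} Besides \citet{bb}, the closest work is \citet{liu2026}. It obtains strict neural Lyapunov functions whose sublevel sets exhaust the RoA, and it also covers equilibria with a stable homogeneous leading part. \citet{jongeneel} approximates Morse Lyapunov functions with invertible networks. These theorems are qualitative. The singular running cost that handles the boundary of the domain is taken from \citet{bb} and \citet{meng}.

\textit{Size bounds.} \citet{grune} and \citet{gaby} bound the size of networks that approximate a Lyapunov function of a given structure or regularity, without the inequalities down to the origin. \citet{kang2024} obtain a rate for the Zubov function of a power system by unrolling the flow, following \citet{kang2020}. \citet{laakmann} use smooth characteristics to approximate rough solutions of transport equations. We borrow the idea of composing with an approximate flow from these last three papers, whose estimates concern function values.

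\textit{Lower bounds.} For polynomial Lyapunov functions on a fixed ball, \citet{zhao} show that the exponential degree bound of \citet{peet} has the right order. They combine horseshoe dynamics with a count of zeros. We also use a horseshoe, a classical source of fractal basin boundaries \citep{mcdonald}. We combine it with bump perturbations in the manner of \citet{kolmogorov}. Counting networks with quantized weights is standard; see \citet{petersen}.

\subsection{Contributions}

We know of no earlier rate for approximating a maximal Lyapunov function by networks that are exact Lyapunov functions. We prove three results.

First, Theorem~\ref{thm:upper} gives the size $\eps^{-n\kappa/r}$, up to logarithms, for the unchanged architecture of \citet{bb}, and a polylogarithmic size for Gevrey data. The proof rests on two facts. The boundary of the domain can be absorbed into a discount factor that is as smooth as the vector field. Moreover, the time-one map and its orbital derivative can be approximated at the same rate.

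Second, Theorem~\ref{thm:lower} shows that the exponent is optimal for $n\ge3$. It applies to any family of forward-invariant estimates of the RoA, measured by its Vapnik--Chervonenkis (VC) dimension.

Third, Corollary~\ref{cor:gap} separates the cost of an exact Lyapunov function from the cost of a uniform approximation.

\subsection{Organization and notation}

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the setting and the questions. Section~\ref{sec:discrete} studies a discrete form of the Zubov equation. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains open. Two technical proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the supremum norm, and $L_fg=Dg\,f$ for the orbital derivative of a scalar or vector function $g$. The set $\mathcal I_n$ consists of the multi-indices of order three. Throughout, $\eps>0$ is small and $\ell=\log(1/\eps)$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend on the system, the running cost and the activation, but not on $\eps$ or $x$.

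\section{Preliminaries}\label{sec:prelim}

We recall the setting of \citet{bb}. Let $\pi(x,t)$ be the flow of $\dot x=f(x)$ on $\R^n$, where $f$ is Lipschitz.

\begin{assumption}\label{ass:hurwitz}
We have $f(x)=Ax+o(\|x\|)$ with $A$ Hurwitz.
\end{assumption}

The computational domain is $\D=\{\|x\|_p\le1\}$, with $1<p<\infty$ and outward normal $\vec n$. Its exit set is $\Gamma=\{x\in\partial\D\mid f(x)\cdot\vec n(x)\ge0\}$. A trajectory starting in $\D$ stays in $\D$ until it meets $\Gamma$. The maximal RoA in $\D$, written $\RD^*$, is the set of points whose trajectories stay in the interior $\D^\circ$ and tend to $0$.

\begin{definition}
A function $V\in C^1(\D)$ is a \textbf{Lyapunov function on $\D$} if it is positive definite, $L_fV<0$ on $\{0<V<1\}$, and $V\ge1$ on $\Gamma$.
\end{definition}

For such a function, $\RD(V)=\{x\in\D^\circ\mid V(x)<1\}$ is forward invariant and contained in $\RD^*$ \citep[Theorem~2]{bb}.

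\begin{definition}
Fix an activation $\psi\in C^4(\R)$ that is not a polynomial. A \textbf{Taylor Lyapunov network} is a function
\[
\hat V(x)=\tfrac12x^\top Px+\sum_{i\in\mathcal I_n}\hat R_i(x)\,x^i,
\]
where $P\succ0$, $A^\top P+PA\prec0$, and $(\hat R_i)_i$ is the output of a multilayer perceptron (MLP) with activation $\psi$.
\end{definition}

\section{Problem statement}\label{sec:problem}

\subsection{The target and its sensitivity}

\begin{assumption}\label{ass:data}
For an integer $r\ge2$, the field $f$ and two functions $\phi,d_\Gamma\ge0$ are $C^r$ on an open neighborhood of $\D$. The zero set of $d_\Gamma$ in $\D$ is $\Gamma$. The function $\phi$ vanishes only at $0$, with $\phi(0)=0$ and $\nabla^2\phi(0)\succ0$.
\end{assumption}

With the running cost $\omega=\phi/d_\Gamma$, the target is
\begin{equation}\label{eq:W}
W=1-u,\qquad u(x)=\exp\Big(-\int_0^\infty\omega(\pi(x,t))\,dt\Big),\qquad x\in\D,
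\end{equation}
where $u(x)=0$ if the trajectory meets $\Gamma$. This is the maximal Lyapunov function of \citet[Lemma~1 and Theorem~3]{bb}. It is continuous, $\{W<1\}\cap\D^\circ=\RD^*$, and its orbital derivative on $\{W<1\}$ is $-\omega u$.

We call the data \emph{Gevrey of order $s>1$} if each $g\in\{f,\phi,d_\Gamma\}$ satisfies $\|\partial^\alpha g\|\le C^{|\alpha|+1}|\alpha|!^{\,s}$ near $\D$ for all $\alpha$.

\begin{remark}\label{rem:data}
Assumption~\ref{ass:data} only restricts $f$ through its smoothness. One can take $\phi=\|x\|^2$, and every closed set is the zero set of a smooth nonnegative function \citep[Theorem~2.29]{lee}. If $f$ is analytic and $p$ is an even integer, an explicit choice is $d_\Gamma=b^2+E(L_fb)$. Here $b=1-\|x\|_p^p$, $E(t)=e^{-1/t}$ for $t>0$, and $E(t)=0$ otherwise. These data are Gevrey of order $2$.
\end{remark}

Except in Proposition~\ref{prop:lipschitz}, our constructions use the solution $P$ of $A^\top P+PA=-\nabla^2\omega(0)$ and the form $q(x)=\frac12x^\top Px$. Then $L_fq=-\omega+o(q)$ at the origin. Hence there are a sublevel set $\B\subset\D^\circ$ of $q$ and constants $c_0,\mu>0$ such that
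\begin{equation}\label{eq:local}
L_fq\le-c_0q\ \text{ on }\B,\qquad \omega\ge\mu\ \text{ on }\D\setminus\B,\qquad W=q+o(q)\ \text{ as }x\to0.
\end{equation}
The last relation follows by integrating along trajectories in $\B$.

\begin{definition}
A number $\kappa>0$ is a \textbf{sensitivity exponent} if there is $M$ such that
\begin{equation}\label{eq:kappa}
\|D_x\pi(x,t)\|\le M\exp\Big(\kappa\int_0^t\omega(\pi(x,t'))\,dt'\Big)\quad\text{whenever }\pi(x,[0,t])\subset\D\setminus\Gamma.
\end{equation}
\end{definition}

A sensitivity exponent always exists. Indeed, the $P$-norm of a solution of the variational equation grows at rate at most $\lambda(x)=\max_{v\neq0}v^\top P\,Df(x)v/v^\top Pv$. This function is bounded on $\D$ and negative near $0$, so $\lambda\le\kappa\omega$ for some $\kappa$. Any larger number is again a sensitivity exponent.

\subsection{Problem formulation}

Let $\V(S,L)$ be the set of Taylor Lyapunov networks whose MLP has at most $S$ neurons and at most $S$ nonzero weights and biases, each a multiple of $2^{-L}$ of modulus at most $2^L$. We call $SL$ the size in bits.

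\begin{problem}\label{pb:upper}
Find $S$ and $L$ such that $\V(S,L)$ contains a Lyapunov function on $\D$ within uniform distance $\eps$ of $W$.
\end{problem}

Any such function certifies a forward-invariant set $E=\RD(\hat V)$ with
\begin{equation}\label{eq:sandwich}
\{x\in\D^\circ\mid W(x)<1-\eps\}\subset E\subset\RD^*.
\end{equation}

\begin{problem}\label{pb:lower}
Determine how rich a family of sets must be to contain a forward-invariant set satisfying \eqref{eq:sandwich}.
\end{problem}

\section{A discrete Zubov equation on the computational domain}\label{sec:discrete}

Assumptions~\ref{ass:hurwitz} and~\ref{ass:data} hold in this section. Take a cutoff $\xi$ with values in $[0,1]$, equal to $1$ near $\D$ and supported in a small neighborhood of $\D$. For Gevrey data, take it Gevrey of the same order. Replace $f,\phi,d_\Gamma$ by $\xi f$, $\xi\phi+1-\xi$, $\xi d_\Gamma+1-\xi$ on $[-2,2]^n$ and extend them periodically. This changes neither $W$ nor \eqref{eq:kappa}. On $\R^n$, define
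\[
\Phi(x)=\pi(x,1),\qquad I(x)=\int_0^1\omega(\pi(x,t))\,dt\in[0,\infty],\qquad a=e^{-I}.
\]
The functions $\Phi-\mathrm{id}$ and $a$ are periodic, and $u=\prod_{j\ge0}a\circ\Phi^j$ on $\D$. We will approximate $\Phi$ and $a$ instead of $u$.

\subsection{One time step}

The map $\Phi$ is $C^r$, and so is $L_f\Phi=f\circ\Phi$. The discount factor $a$ has the same two properties, in spite of the singularity of $\omega$. Let $d_*(x)=\min_{0\le t\le1}d_\Gamma(\pi(x,t))$.

\begin{lemma}\label{lem:a}
We have
\begin{equation}\label{eq:blowup}
I\ge c\,d_*^{-1/2}-C,
\end{equation}
and $a,L_fa\in C^r(\R^n)$. If the data are Gevrey of order $s$, then $\Phi-\mathrm{id}$ and $a$ are Gevrey of order $s+4$.
\end{lemma}

\begin{proof}
Since $d_\Gamma\ge0$ on $\R^n$, Taylor's formula gives the inequality $\|\nabla d_\Gamma\|^2\le2\|\nabla^2d_\Gamma\|_\infty d_\Gamma$ of \citet{glaeser}. Thus $\sqrt{d_\Gamma}$ is Lipschitz, and so is $\sqrt{d_*}$. Since $\phi$ and $d_\Gamma$ have no common zero, there is $c_1>0$ such that $\phi\ge c_1$ wherever $d_\Gamma\le c_1$.

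If $d_*(x)$ is attained at time $t_0$, then $\sqrt{d_\Gamma(\pi(x,t))}\le\sqrt{d_*(x)}+C|t-t_0|$. Suppose $d_*(x)\le c_1/4$, and let $\tau=\min(1/2,\sqrt{c_1}/(2C))$. Integrating on one side of $t_0$ gives
\[
I(x)\ge c_1\int_0^\tau\big(\sqrt{d_*(x)}+Ct\big)^{-2}dt,
\]
which implies \eqref{eq:blowup}. For $d_*>c_1/4$, it suffices to enlarge the constant $C$ in \eqref{eq:blowup}.

On the open set $\{d_*>0\}$, the functions $a$ and $L_fa=(\omega-\omega\circ\Phi)a$ are $C^r$. Their derivatives of order at most $r$ are bounded by $Cd_*^{-C}\exp(-c\,d_*^{-1/2})$. This is $O(d_*)$, hence at most a constant times the squared distance to $\{d_*=0\}$. Their extensions by zero are therefore $C^r$, with all derivatives vanishing on $\{d_*=0\}$. These extensions are $a$ and $L_fa$.

The Gevrey statement is proved in Appendix~\ref{app:gevrey}.
\end{proof}

The next lemma is a higher-order form of the commutator estimate of \citet{friedrichs}. It is the reason why no derivative is lost.

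\begin{lemma}\label{lem:comm}
Let $g$ be periodic with $g,L_fg\in C^r$. For each $K\ge1$ there is a trigonometric polynomial $\hat g$ of degree $O(K)$ with
\[
\|\hat g-g\|_\infty+\|L_f\hat g-L_fg\|_\infty\le CK^{-r},\qquad\|\nabla\hat g-\nabla g\|_\infty\le CK^{1-r}.
\]
The bound on $\|\hat g-g\|_\infty$ only uses $g\in C^r$.
\end{lemma}

\begin{proof}
Let $\rho$ be a real Schwartz function whose Fourier transform is compactly supported and equals $1$ near $0$. Then $\int\rho=1$ and all higher moments of $\rho$ vanish. Put $\rho_K(z)=K^n\rho(Kz)$ and $\hat g=\rho_K*g$. By Taylor's formula, $\|\rho_K*h-h\|_\infty=O(K^{-j})$ for every periodic $h\in C^j$. We apply this to $g$, $\nabla g$ and $L_fg$. It remains to bound
\[
L_f\hat g(x)-(\rho_K*L_fg)(x)=\int\rho_K(z)\,\big(f(x)-f(x-z)\big)\cdot\nabla g(x-z)\,dz.
\]
Expand $f(x)-f(x-z)=T_1(z)+O(\|z\|^r)$ and $\nabla g(x-z)=T_2(z)+O(\|z\|^{r-1})$, with Taylor polynomials $T_1,T_2$ of degrees $r-1$ and $r-2$. The first factor is also $O(\|z\|)$, so the product equals
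\[
T_1(z)\cdot T_2(z)+O\big(\|z\|^r(1+\|z\|)^{r-2}\big).
\]
Since $T_1(0)=0$, the polynomial $T_1\cdot T_2$ integrates to zero against $\rho_K$. The remainder contributes $O(K^{-r})$.
\end{proof}

\subsection{Propagation of the errors}

Let $\kappa\ge1$ be a sensitivity exponent, and set
\[
N=\lceil(1/\mu+2/c_0)\ell\rceil,\qquad\delta=\eps^\kappa\ell^{-5},\qquad \mathcal Q=\{\|x\|_\infty\le1+N(\|f\|_\infty+1)\}.
\]
We consider $C^1$ maps $\hat\Phi,\hat a$ on $\R^n$ and the following conditions on $\mathcal Q$:
\begin{gather}
\|\hat\Phi-\Phi\|,\ |\hat a-a|\le\delta,\label{eq:H0}\\
\|L_f(\hat\Phi-\Phi)\|,\ |L_f(\hat a-a)|\le\delta,\qquad\|D(\hat\Phi-\Phi)\|,\ \|\nabla(\hat a-a)\|\le1/\ell.\label{eq:H1}
\end{gather}
For $x\in\D$, write
\[
x_j=\Phi^j(x),\qquad\hat x_j=\hat\Phi^j(x),\qquad u_j=\prod_{i<j}a(x_i),\qquad\hat u_j=\prod_{i<j}\hat a(\hat x_i).
\]
Under \eqref{eq:H0}, all $\hat x_j$ with $j\le N$ lie in $\mathcal Q$. Let $\K=\{x\in\D\mid u_N\ge\eps\}$. This set is disjoint from $\Gamma$, and it contains $\B$ when $\eps$ is small.

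\begin{proposition}\label{prop:prop}
Suppose that \eqref{eq:H0} holds and that $\eps$ is small.
\begin{enumerate}
\item[i)] On $\D\setminus\K$, we have $u<\eps$ and $|\hat u_N|\le2\eps$.
\item[ii)] On $\K$, we have $u\ge\eps/2$, $\omega=O(\ell^2)$ and $\hat u_N=u+O(\eps/\ell)$.
\item[iii)] If \eqref{eq:H1} also holds, then $L_f\hat u_N=\omega u+O(\eps/\ell)$ on $\K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $x\in\D$. The sequence $u_j$ is nonincreasing. Let $k\le N$ be the last index with $u_k\ge\eps$. If $k\ge1$, the trajectory stays in $\D\setminus\Gamma$ up to time $k$, by \eqref{eq:blowup}. Hence \eqref{eq:kappa} gives $\|D\Phi^{j-i}(x_i)\|\le M(u_i/u_j)^\kappa$ for $i\le j\le k$. It follows that any sequence with $v_0=0$ and $v_{j+1}=D\Phi(x_j)v_j+\zeta_j$ satisfies
\begin{equation}\label{eq:voc}
u_j^\kappa\|v_j\|\le M\sum_{i<j}u_i^\kappa\|\zeta_i\|,\qquad j\le k.
\end{equation}

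\textit{States:} The errors $e_j=\hat x_j-x_j$ satisfy this recursion with $\|\zeta_j\|\le\delta+C\|e_j\|^2$. We claim that $u_j^\kappa\|e_j\|\le2MN\delta$ for $j\le k$. Suppose this holds for all $i<j$. Then $\|e_i\|\le2MN\delta\eps^{-\kappa}=O(\ell^{-4})$, and so
\[
u_i^\kappa\|\zeta_i\|\le\delta+O(N\delta\ell^{-4})\le2\delta.
\]
The claim for $j$ follows from \eqref{eq:voc}. Since $\kappa\ge1$, we obtain
\begin{equation}\label{eq:e}
\|e_j\|=O(\ell^{-4}),\qquad u_j\|e_j\|\le2MN\delta\eps^{1-\kappa}=O(\eps\ell^{-4}),\qquad j\le k.
\end{equation}

\textit{Values:} Since $a$ is Lipschitz and $0\le a\le1$,
\[
|\hat u_{j+1}-u_{j+1}|\le(1+\delta)|\hat u_j-u_j|+u_j(\delta+C\|e_j\|).
\]
As $(1+\delta)^N\to1$, this gives
\begin{equation}\label{eq:u}
|\hat u_j-u_j|=O(\eps\ell^{-3}),\qquad j\le\min(k+1,N).
\end{equation}
If $k<N$, then $u\le u_{k+1}<\eps$ and $|\hat u_N|\le(1+\delta)^N|\hat u_{k+1}|\le2\eps$. This proves i).

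From now on $k=N$. The cost accumulated up to time $N$ is at most $\ell$. By \eqref{eq:local}, the trajectory reaches $\B$ by time $\ell/\mu$, and $q(x_N)=O(\eps^2)$. Therefore $\omega(x_N)=O(\eps^2)$ and $u=u_N\,u(x_N)=u_N+O(\eps^2)$. For $j<N$ we have $I(x_j)\le\ell$, so \eqref{eq:blowup} gives $\omega(x_j)=O(\ell^2)$. With \eqref{eq:u}, this proves ii).

\textit{Orbital derivatives:} Regard $\hat x_j$ as a function of $x$, and let $v_j=L_f\hat x_j-f(\hat x_j)$. Then $v_0=0$ and
\[
v_{j+1}=D\hat\Phi(\hat x_j)v_j+(L_f\hat\Phi-f\circ\hat\Phi)(\hat x_j).
\]
The last term is $O(\delta)$, because $L_f\Phi=f\circ\Phi$. Also $D\hat\Phi(\hat x_j)=D\Phi(x_j)+O(1/\ell)$, by \eqref{eq:H1} and \eqref{eq:e}. So \eqref{eq:voc} applies with $\|\zeta_j\|\le C\delta+C\|v_j\|/\ell$. Since $N=O(\ell)$, the discrete Gronwall inequality gives $u_j^\kappa\|v_j\|=O(N\delta)$. Thus $\|v_j\|=O(\ell^{-4})$ and $u_j\|v_j\|=O(\eps\ell^{-4})$, as in \eqref{eq:e}.

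Let $b_j=(L_fa)(x_j)$ and $\hat b_j=(L_f\hat a)(\hat x_j)+\nabla\hat a(\hat x_j)\cdot v_j$. These are the orbital derivatives of $a(x_j)$ and $\hat a(\hat x_j)$ as functions of $x$. Since $L_fa$ is Lipschitz, $|\hat b_j-b_j|\le C(\delta+\|e_j\|+\|v_j\|)$. In particular $\hat b_j=O(1)$. For $\Delta_j=L_f(\hat u_j-u_j)$, the product rule gives
\[
\Delta_{j+1}=\hat a(\hat x_j)\Delta_j+\big(\hat a(\hat x_j)-a(x_j)\big)L_fu_j+(\hat u_j-u_j)\hat b_j+u_j(\hat b_j-b_j).
\]
Here $L_fu_j=(\omega(x)-\omega(x_j))u_j=O(\ell^2u_j)$. The last three terms are therefore $O(\eps\ell^{-2})$, and summing gives $\Delta_N=O(\eps/\ell)$. Finally, $L_fu_N=\omega u+O(\ell^2\eps^2)$. This proves iii).
\end{proof}

\section{Approximation rates for maximal Lyapunov functions}\label{sec:upper}

\subsection{From polynomials to networks}

A \emph{circuit} is a layered graph in which each node is an affine combination of nodes of the previous layer, or the product of two of them. Its size is its number of nodes and edges. Circuits can be turned into networks by the classical device of taking finite differences of the activation \citep{mhaskar}. We need a version that controls derivatives and precision, which is proved in Appendix~\ref{app:mlp}.

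\begin{lemma}\label{lem:mlp}
Let $F$ be computed by a circuit of size $S$ and depth $\Delta$. Let $B\ge2$ bound $S$, the moduli of the coefficients, and the moduli of all node values on $\D$. Then there is an MLP within $1/B$ of $F$ in $C^1(\D)$ that has $\Delta$ hidden layers and $O(S)$ neurons and nonzero parameters. Its parameters are multiples of $2^{-L}$ of modulus at most $2^L$, where $L=O(\Delta^2\log B)$.
\end{lemma}

\begin{lemma}\label{lem:circuit}
There are polynomials $\hat\Phi,\hat a$ satisfying \eqref{eq:H0} and \eqref{eq:H1} for which $\hat u_N$ is computed by a circuit of depth $O(\ell^2)$ and size $O(\ell K^n+\ell^2)$, where $K=O(\delta^{-1/r})$. For Gevrey data of order $s$, one can take $K=O(\ell^{s+4})$. The coefficients, and the node values on $\D$, are at most $\eps^{-C}$ in modulus.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:a}, we may apply Lemma~\ref{lem:comm} to $a$ and to the components of $\Phi-\mathrm{id}$, with $K=C\delta^{-1/r}$. Since $r\ge2$, this gives \eqref{eq:H0} and \eqref{eq:H1} with half the tolerances. For Gevrey data, the Fourier coefficients at frequency $\nu$ are $O(\exp(-c\|\nu\|^{1/(s+4)}))$. Truncation at degree $K=C\ell^{s+4}$ then has $C^1$ error $o(\delta)$, which again suffices.

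Write each trigonometric polynomial as a polynomial in the $n$ fundamental complex exponentials and their conjugates. Within distance $1/K$ of the unit torus, its first two derivatives in these variables are $K^{O(1)}$. The cube $\mathcal Q$ has side $O(\ell)$. Taylor polynomials of degree $O(\ell)$ therefore approximate the exponentials in $C^1(\mathcal Q)$ to any prescribed power of $\eps$. After this substitution, \eqref{eq:H0} and \eqref{eq:H1} hold.

Horner's scheme evaluates the Taylor polynomials with size and depth $O(\ell)$, and with values $e^{O(\ell)}$. Their powers up to order $O(K)$ take size $O(K)$ and depth $O(\log K)$, by doubling. The $O(K^n)$ monomials and their linear combinations take size $O(K^n)$ and bounded depth. We chain $N$ copies of this circuit and carry the product $\hat u_j$ along.
\end{proof}

\subsection{Quantitative approximation theorem}

We can now answer Problem~\ref{pb:upper}.

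\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:hurwitz} and~\ref{ass:data} hold, and let $\kappa\ge1$ be a sensitivity exponent. For every small $\eps>0$ there is $\hat V\in\V(S,L)$ such that:
\begin{enumerate}
\item[i)] $\hat V$ is a Lyapunov function on $\D$;
\item[ii)] $|\hat V-W|\le\eps$ on $\D$, and $|L_f\hat V+\omega(1-W)|\le\eps$ on $\{x\in\D\mid\hat V(x)<1\}$;
\item[iii)] the depth is $O(\ell^2)$, $L=O(\ell^5)$, and
\[
S=O\big(\eps^{-n\kappa/r}\,\ell^{\,1+5n/r}\big).
\]
\end{enumerate}
If the data are Gevrey of order $s$, the same holds with $S=O(\ell^{\,1+n(s+4)})$.
\end{theorem}

In particular, $S=O(\ell^{6n+1})$ for an analytic vector field with the data of Remark~\ref{rem:data}.

\begin{proof}
It is enough to obtain ii) with $C\eps$ in place of $\eps$. Take $\hat u_N$ from Lemma~\ref{lem:circuit}, and put $w=1+3\eps-\hat u_N$. By parts i) and ii) of Proposition~\ref{prop:prop},
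\begin{equation}\label{eq:w}
W\le w\le W+6\eps\ \text{ on }\D,\qquad w\ge1+\eps\ \text{ on }\D\setminus\K.
\end{equation}
Let $\theta=q/(2\max_\D q)$, and let $m\in[1/\eps,2/\eps)$ be a power of two. Define the polynomials
\[
\chi=1-(1-\theta)^m,\qquad V=(1-\chi^2)\,q+\chi^2w.
\]
On $\D$ we have $|L_f\theta|\le C\theta$ and $|W-q|\le C\theta$, as well as
\begin{equation}\label{eq:chi}
0\le\chi\le\min(1,m\theta),\qquad1-\chi^2\le2e^{-m\theta},\qquad|L_f\chi|\le Cm\theta e^{-m\theta}.
\end{equation}
Outside $\B$, both $1-\chi^2$ and $L_f\chi$ are $O(e^{-c/\eps})$. We first prove the required inequalities for $V$, with margins.

\textit{Uniform error:} By \eqref{eq:w} and \eqref{eq:chi}, $|V-W|\le C\theta e^{-m\theta}+6\eps=O(\eps)$.

\textit{Positivity and boundary condition:} We have $V\ge\min(q,W)\ge c\|x\|^2$ on $\D$. Since $\B\subset\K$, we also have $V\ge\chi^2(1+\eps)\ge1+\eps/2$ on $\D\setminus\K$, a set that contains $\Gamma$.

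\textit{Orbital derivative:} On $\K$, part iii) of Proposition~\ref{prop:prop} gives
\begin{equation}\label{eq:LfV}
L_fV=\big[(1-\chi^2)L_fq-\chi^2\omega u\big]+\chi^2\,O(\eps/\ell)+2\chi(L_f\chi)(W-q)+2\chi(L_f\chi)(w-W).
\end{equation}
Consider first $x\in\B$. The bracket is at most $-c\theta$. The second term is $O(\theta/\ell)$, since $\chi^2\le m\theta$. The third term is at most $Cm\theta e^{-m\theta}|W-q|$ in modulus, and this is $o(1)\,\theta$ uniformly as $\eps\to0$. Indeed, $|W-q|=o(1)\,\theta$ where $\theta\le m^{-1/2}$, by \eqref{eq:local}, and $m\theta e^{-m\theta}=o(1)$ elsewhere. The fourth term is nonpositive, since $L_f\chi\le0$ on $\B$ and $w\ge W$. Thus $L_fV\le-c\theta$ on $\B$.

On $\K\setminus\B$ we have $\omega u\ge\mu\eps/2$, so \eqref{eq:LfV} gives $L_fV\le-\mu\eps/4$. Altogether,
\[
L_fV\le-c\,\eps\|x\|^2\quad\text{on }\K.
\]
Moreover, the last three terms of \eqref{eq:LfV} are $O(\eps)$, by \eqref{eq:w} and \eqref{eq:chi}. The bracket differs from $-\omega u$ by $(1-\chi^2)(L_fq+\omega u)$. This is $O(\theta e^{-m\theta})$ on $\B$ and $O(\ell^2e^{-c/\eps})$ on $\K\setminus\B$. Hence $L_fV+\omega u=O(\eps)$ on $\K$.

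\textit{Realization as a network:} We have $\chi=\theta g$, where $g=\prod_{0\le j<\log_2m}\big(1+(1-\theta)^{2^j}\big)\le m$. The quartic form $\theta^2$ can be written as $\sum_{i\in\mathcal I_n}\lambda_i(x)x^i$ with linear forms $\lambda_i$. Therefore
\[
V=q+\sum_{i\in\mathcal I_n}R_i(x)x^i,\qquad R_i=\lambda_i\,g^2\,(w-q).
\]
Repeated squaring computes $g$ with $O(\ell)$ nodes. So $(R_i)_i$ has a circuit with the bounds of Lemma~\ref{lem:circuit}. Lemma~\ref{lem:mlp}, with $B=\eps^{-C}$, yields an MLP $(\hat R_i)_i$ within $\eps^2$ of $(R_i)_i$ in $C^1(\D)$, and of the stated size.

Since $\|f(x)\|\le C\|x\|$, the resulting Taylor Lyapunov network satisfies
\[
|\hat V-V|+|L_f\hat V-L_fV|\le C\eps^2\|x\|^3\quad\text{on }\D.
\]
This is smaller than all the margins above. Thus $\hat V$ is positive definite, $\hat V>1$ on $\D\setminus\K$, and $L_f\hat V<0$ on $\K\setminus\{0\}$. Claims i) and ii) follow.
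\end{proof}

If only the certified region matters, the restriction $\kappa\ge1$ can be dropped.

\begin{corollary}\label{cor:region}
Under Assumptions~\ref{ass:hurwitz} and~\ref{ass:data}, let $\kappa>0$ be a sensitivity exponent. For small $\eps$, there is a Lyapunov function $\hat V\in\V(S,L)$ on $\D$ with $SL\le\eps^{-n\kappa/r}\ell^C$ such that $E=\RD(\hat V)$ satisfies \eqref{eq:sandwich}.
\end{corollary}

\begin{proof}
The cost $\kappa\omega$ has sensitivity exponent $1$, and its target is $1-u^\kappa$. Apply Theorem~\ref{thm:upper} to it with accuracy $\eps^\kappa$.
\end{proof}

Smoothness is only needed for the rate. The qualitative theorem of \citet{bb} remains true without its hypotheses that $f$ is $C^2$ and the target is $C^4$ near the origin.

\begin{proposition}\label{prop:lipschitz}
Let $f$ be Lipschitz and satisfy Assumption~\ref{ass:hurwitz}. Let $V\in C(\D)$ be positive definite with $V\ge1$ on $\Gamma$. Suppose that, on $\{0<V<1\}$, $V$ is the restriction of a $C^1$ function defined on an open set, and $L_fV<0$. Then $V$ is a uniform limit of Taylor Lyapunov networks that are Lyapunov functions on $\D$.
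\end{proposition}

\begin{proof}
Take any $q=\frac12x^\top Px$ with $A^\top P+PA\prec0$, so that $L_fq\le-cq$ on an open ellipsoid $\B$. Choose $v\in(0,\eps)$ with $\{V\le2v\}\subset\B$. Choose $h\in C^1(\R)$ with $h=0$ on $(-\infty,v]$, $h'>0$ on $(v,\infty)$, and $h(t)=t+2\eps$ for $t\ge2v$.

For small $\eta>0$, the function $U=\eta q+h(V)$ is within $5\eps$ of $V$. It satisfies $L_fU\le-c\eta\|x\|^2$ on the compact set $\{V\le1-\eps\}$, and $U>1+\eps$ on the rest of $\D$. As in \citet[Lemma~3]{bb}, write $h(V)=\sum_iR_ix^i$ with $R_i=h(V)x^i/\sum_{j\in\mathcal I_n}x^{2j}$. These functions vanish near $0$. By a cutoff and the Weierstrass theorem, polynomials approximate them uniformly on $\D$ and, at the same time, in $C^1$ on $\{V\le1-\eps\}$. By Lemma~\ref{lem:mlp}, so do MLPs. The resulting errors in $U$ on $\D$, and in $L_fU$ on $\{V\le1-\eps\}$, are arbitrarily small multiples of $\|x\|^3$. The Lyapunov inequalities therefore persist.
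\end{proof}

\section{Optimality of the exponent}\label{sec:lower}

We turn to Problem~\ref{pb:lower}. Fix $n\ge3$, $r\ge2$ and $\kappa>0$. We first build a smooth system whose RoA misses many thin sheets. We then bend the sheets in many ways, and show that one invariant set can serve only a few of them.

\subsection{A system with a horseshoe}

Let $k\ge2$ be an integer and $\Lambda=4k$. Choose $\varrho>0$ with $\{\|x\|\le5\varrho\}\subset\D^\circ$. Let $\vartheta\in\R/3\mathbb Z$ be the rescaled polar angle of $(x_1,x_2)$, and set
\[
y=\|x\|/\varrho-3,\qquad z=2\sqrt n\,(x_3,\dots,x_n)/\varrho.
\]
Then $(\vartheta,y,z)$ are coordinates on the solid torus $\{|y|<2,\ \|z\|_\infty<2\}$, and $\partial_\vartheta$ extends to a linear rotation field on $\R^n$. Let $\T=\{|y|\le1,\ \|z\|_\infty\le1\}$. For $\nu\ge1$, the set
\[
\mathcal C_\nu=\Big\{\sum_{i=1}^\nu4j_i\Lambda^{-i}\ \Big|\ j_i\in\{0,\dots,k-1\}\Big\}\subset[0,1-4\Lambda^{-\nu}]
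\]
has $k^\nu$ points, at mutual distances at least $4\Lambda^{-\nu}$.

\begin{lemma}\label{lem:horseshoe}
There are $C^\infty$ data $f_0$, $\phi=\omega_0$, $d_\Gamma=1$ that satisfy Assumptions~\ref{ass:hurwitz} and~\ref{ass:data} with $\Gamma=\emptyset$ and sensitivity exponent $\kappa$, and there is a constant $C_0$, such that:
\begin{enumerate}
\item[i)] $f_0=\partial_\vartheta$ on $\T\cap\{0\le\vartheta\le1\}$;
\item[ii)] for $\bar y\in\mathcal C_\nu$ and $\|z\|_\infty\le1$, the trajectory of $(0,\bar y,z)$ never leaves $\T$;
\item[iii)] for such $\bar y,z$ and every integer $m\ge\nu$, the total cost of the trajectory of $(0,\bar y-\Lambda^{-m},z)$ is at most $m(\log\Lambda+6)/\kappa+C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{The vector field:} The intervals $Y_j=\{y\mid|\Lambda y-4j|\le1\}$, $0\le j<k$, are disjoint and lie in $[-1,1]$. Let $Y$ be their union. Take a smooth $\zeta:\R\to[0,1]$ equal to $4j/(\Lambda-1)$ near $Y_j$. Take smooth $\beta_1,\beta_2\ge0$ on $\R/3\mathbb Z$, each with integral $1$, supported in $(1,2)$ and $(2,3)$ respectively. Define
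\begin{gather*}
F=\log\Lambda\,\big[\beta_2(\vartheta)(y-\zeta(z_1))\,\partial_y-\beta_1(\vartheta)(z_1-\zeta(y))\,\partial_{z_1}\big],\\
f_0=\xi_1\partial_\vartheta+\xi_2F-(1-\xi_2)\,x.
\end{gather*}
Here $\xi_1,\xi_2$ are smooth with values in $[0,1]$. The first equals $1$ on $\{\|x\|\le5\varrho\}$ and is supported in $\D^\circ$. The second equals $1$ near $\T$ and is supported in the coordinate torus. Near $\partial\D$ we have $f_0=-x$, so $\Gamma=\emptyset$. Near $0$ the field is a rotation minus the identity, so Assumption~\ref{ass:hurwitz} holds. Property i) is clear.

On the ball $\{y\le-1\}$, the function $\|x\|^2$ does not increase along $f_0$, because $\zeta\ge0$. Away from $0$, its derivative vanishes only where $\xi_2=1$ and $\beta_2(\vartheta)=0$. No trajectory stays in that set, since $\dot\vartheta=1$ there. By LaSalle's principle, the ball lies in $\RD^*$.

\textit{One turn:} Start at $(0,y,z)\in\T$ with $y\in Y_j$. While $\vartheta\in[1,2]$, the coordinate $z_1$ moves monotonically to $(z_1+4j)/\Lambda\in Y_j$. While $\vartheta\in[2,3]$, the coordinate $y$ moves monotonically to $\Lambda y-4j\in[-1,1]$. The whole turn lies in the compact set
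\[
\T'=\T\cap\big(\{\vartheta\in[0,1]\}\cup\{\vartheta\in[1,2],\,y\in Y\}\cup\{\vartheta\in[2,3],\,z_1\in Y\}\big).
\]
Each turn removes the first digit of $\bar y\in\mathcal C_\nu$. The successive values $\bar y_i$ thus lie in $[0,1)$ and equal $0$ for $i\ge\nu$, which proves ii). Starting from $\bar y-\Lambda^{-m}$, the value after $i\le m$ turns is $\bar y_i-\Lambda^{i-m}\in[-1,1]$. This trajectory makes $m$ turns in $\T'$ and arrives at $y=-1$.

\textit{The cost:} Use the coordinates $(\vartheta/\eta,y,z)$ with $\eta>0$ small. On $\T'$ the terms containing $\zeta'$ vanish. The Jacobian of $f_0$ there is
\[
\mathrm{diag}(0,\ \beta_2\log\Lambda,\ -\beta_1\log\Lambda,\ 0,\dots,0)+O(\eta).
\]
Choose a smooth Riemannian metric on $\R^n$ that is Euclidean in these coordinates near $\T$ and is the usual metric near $0$. Let $\lambda(x)$ be the largest logarithmic growth rate at $x$ of the length of a tangent vector under the flow. This function is continuous and equals $-1$ near $0$. For small $\eta$, it is at most $\beta_2\log\Lambda+1$ on $\T'$.

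Choose a smooth $\omega_0$ with $\max(\lambda,0)<\kappa\omega_0<\max(\lambda,0)+1$. In a small ball where $\lambda=-1$, interpolate it with $\|x\|^2$ so that $\omega_0=\|x\|^2$ near $0$. Then $\lambda\le\kappa\omega_0$ on $\D$, which gives \eqref{eq:kappa}. A turn in $\T'$ lasts three time units and costs at most $(\log\Lambda+6)/\kappa$. The total cost from the compact set $\{y\le-1\}\subset\RD^*$ is bounded by some $C_0$. This proves iii).
\end{proof}

\subsection{Lower bound for all certificates}

The VC dimension of a family $\mathcal E$ of sets is the largest cardinality of a finite set $X$ all of whose subsets are traces $E\cap X$ with $E\in\mathcal E$. A family of VC dimension $v$ has at most $(|X|+1)^v$ traces on any finite set $X$ \citep{sauer}.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $r\ge2$, $\kappa>0$ and $0<\gamma<n\kappa/r$. Let $\mathcal E_\eps$, $0<\eps<1$, be families of subsets of $\D$ that increase as $\eps$ decreases and have VC dimension $O(\eps^{-\gamma})$. Then there are $C^r$ data satisfying Assumptions~\ref{ass:hurwitz} and~\ref{ass:data}, with $\Gamma=\emptyset$ and sensitivity exponent $\kappa$, for which the following holds. For all sufficiently small $\eps$, no member of $\mathcal E_\eps$ is forward invariant and satisfies \eqref{eq:sandwich}.
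\end{theorem}

\begin{proof}
Choose $\Lambda=4k$ so large that
\begin{equation}\label{eq:Lambda}
\gamma r(\log\Lambda+6)/\kappa<n\log\Lambda-\log8,
\end{equation}
and take $f_0,\omega_0$ from Lemma~\ref{lem:horseshoe}. For each level $\nu\ge1$, put
\begin{gather*}
h=\Lambda^{-\nu},\qquad\alpha=h^{r+1}\Lambda^{-\lceil\sqrt\nu\rceil},\qquad m=r\nu+\lceil\sqrt\nu\rceil+1,\\
\eps_\nu=\exp\big(-m(\log\Lambda+6)/\kappa-C_0\big).
\end{gather*}
Note that $\Lambda^{\nu-1}\alpha=\Lambda^{-m}\le h/4$.

\textit{The perturbed systems:} Tile $[2^{-\nu},2^{1-\nu}]\times[0,1]^{n-3}$ by cubes of side $h$, and let $Z_\nu$ be the set of their centers. A \emph{row} is a pair $(\bar y,z)\in\mathcal C_\nu\times Z_\nu$. Its \emph{cells} are the $\Lambda^\nu$ open cubes of side $h$ centered at $((i+\frac12)h,\bar y,z)$, $0\le i<\Lambda^\nu$. The number of cells at level $\nu$ is
\[
H_\nu=\Lambda^\nu\cdot k^\nu\cdot2^{-\nu}\Lambda^{(n-2)\nu}=(\Lambda^n/8)^\nu.
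\]
The cells of all levels are disjoint and lie in $\T\cap\{0<\vartheta<1\}$.

Fix a smooth $g$ supported in $(-\frac12,\frac12)^n$ with $g(0,y,0)=1$ for $|y|\le\frac14$. A \emph{pattern} $\sigma\in\{0,1\}^{H_\nu}$ assigns a bit $\sigma_o$ to the center $o$ of each cell of level $\nu$. It defines
\[
G_\nu=\alpha\sum_o\sigma_o\,g\big((\cdot-o)/h\big),\qquad\|G_\nu\|_{C^{r+1}}\le C\Lambda^{-\sqrt\nu}.
\]
Given one pattern for each $\nu\ge\nu_0$, let $G=\sum_{\nu\ge\nu_0}G_\nu$ and $\Psi(\vartheta,y,z)=(\vartheta,y+G,z)$, extended by the identity. For large $\nu_0$ we have $|\partial_yG|\le1/2$, whatever the patterns. Then $\Psi$ is a $C^{r+1}$ diffeomorphism. Set
\begin{equation}\label{eq:conj}
f=(D\Psi\,f_0)\circ\Psi^{-1},\qquad\phi=\omega=\omega_0\circ\Psi^{-1},\qquad d_\Gamma=1.
\end{equation}
These data are $C^r$, satisfy both assumptions, and have sensitivity exponent $\kappa$. Their trajectories are the images under $\Psi$ of those of $f_0$, with the same costs.

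In a cell with center $o=((i+\frac12)h,\bar y,z)$, and for $|y-\bar y|\le h/4$, the flow of $f$ therefore makes the two \emph{moves}
\begin{equation}\label{eq:moves}
(ih,\,y,\,z)\ \longrightarrow\ \big((i+\tfrac12)h,\,y+\sigma_o\alpha,\,z\big)\ \longrightarrow\ \big((i+1)h,\,y,\,z\big).
\end{equation}

\textit{A finite test:} Let $X_\nu$ consist of the points $(ih/2,\bar y-j\alpha,z)$, where $(\bar y,z)$ is a row and $i,j$ are integers with $0\le i\le2\Lambda^\nu$ and $-1\le j\le\Lambda^{\nu-1}$. Then $\log|X_\nu|=O(\nu)$. Call a set $E$ \emph{compatible} with a pattern $\sigma$ of level $\nu$ if:
\begin{enumerate}
\item[a)] for each row, $(0,\bar y-\Lambda^{-m},z)\in E$ and $(1,\bar y,z)\notin E$;
\item[b)] each move \eqref{eq:moves} between two points of $X_\nu$ that starts in $E$ also ends in $E$.
\end{enumerate}
This depends only on $\sigma$ and on the trace $E\cap X_\nu$.

Suppose that $\eps<\eps_\nu$, and that $E$ is forward invariant for \eqref{eq:conj} and satisfies \eqref{eq:sandwich}. Then $E$ is compatible with the pattern used at level $\nu$. Indeed, a) follows from Lemma~\ref{lem:horseshoe}, since $\Psi$ fixes both points, and b) follows from invariance.

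\textit{Switching between two patterns:} Let $E$ be compatible with both $\sigma$ and $\sigma'$. In a cell where they differ, make the first move with the pattern whose bit is $1$, and the second with the pattern whose bit is $0$. This crosses the cell, stays in $E$, and raises $y$ by $\alpha$.

Suppose the patterns differ in at least $\Lambda^{\nu-1}$ cells of some row. Start at $(0,\bar y-\Lambda^{-m},z)$, switch in exactly $\Lambda^{\nu-1}$ of these cells, and follow $\sigma$ in the other cells of the row. All points visited lie in $X_\nu$, and we conclude that $(1,\bar y,z)\in E$. This contradicts a). Hence $\sigma$ and $\sigma'$ differ in fewer than $H_\nu/\Lambda\le H_\nu/4$ cells in total.

\textit{Counting:} By the previous step and Hoeffding's inequality, one trace is compatible with at most
\[
\sum_{i\le H_\nu/4}\binom{H_\nu}{i}\le2^{H_\nu}e^{-H_\nu/8}
\]
patterns. The logarithm of the number of traces of $\mathcal E_{\eps_{\nu+1}}$ on $X_\nu$ is at most
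\[
C\nu\,\eps_{\nu+1}^{-\gamma}=\exp\big(\nu\gamma r(\log\Lambda+6)/\kappa+o(\nu)\big).
\]
By \eqref{eq:Lambda}, this is less than $H_\nu/8$ for all $\nu\ge\nu_0$, once $\nu_0$ is large. For each such $\nu$, some pattern is thus compatible with no member of $\mathcal E_{\eps_{\nu+1}}$. We use these patterns in \eqref{eq:conj}. Every $\eps<\eps_{\nu_0}$ lies in an interval $[\eps_{\nu+1},\eps_\nu)$ with $\nu\ge\nu_0$, and then $\mathcal E_\eps\subset\mathcal E_{\eps_{\nu+1}}$. The theorem follows.
\end{proof}

\subsection{The price of the Lyapunov inequality}

\begin{corollary}\label{cor:gap}
Let $n\ge3$, $r\ge2$, $\kappa>0$ and $0<\gamma<n\kappa/r$. There are $C^r$ data satisfying Assumptions~\ref{ass:hurwitz} and~\ref{ass:data}, with sensitivity exponent $\kappa$, such that for all small $\eps$:
\begin{enumerate}
\item[i)] if $\hat V\in\V(S,L)$ is a Lyapunov function on $\D$ and $\RD(\hat V)$ satisfies \eqref{eq:sandwich}, then $SL>\eps^{-\gamma}$;
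\item[ii)] if $\kappa\ge1$, some $\hat V\in\V(S,L)$ with $SL\le\eps^{-n\kappa/(r+1)}\ell^C$ satisfies $|\hat V-W|\le\eps$ on $\D$.
\end{enumerate}
In particular, the exponent in Theorem~\ref{thm:upper} and Corollary~\ref{cor:region} cannot be lowered.
\end{corollary}

\begin{proof}
i) Put $b=\eps^{-\gamma}$, and let $\mathcal E_\eps$ consist of the sets $\RD(\hat V)$ for all networks with $SL\le b$. Listing the layer widths and the positions and values of the nonzero parameters shows that there are at most $2^{Cb\log b}$ such MLPs. For a fixed MLP, $\hat V$ is affine in $P$, so the corresponding sets have VC dimension at most $n^2+1$. The VC dimension $v$ of $\mathcal E_\eps$ thus satisfies $2^v\le2^{Cb\log b}(v+1)^{n^2+1}$, and $v=O(b\log b)$. Apply Theorem~\ref{thm:lower} with an exponent in $(\gamma,n\kappa/r)$.

ii) Let $\Phi_0,a_0$ be the time-one map and the discount factor of the smooth data $f_0,\omega_0$. For the data \eqref{eq:conj}, the maps $\Phi=\Psi\circ\Phi_0\circ\Psi^{-1}$ and $a=a_0\circ\Psi^{-1}$ are $C^{r+1}$. By the last sentence of Lemma~\ref{lem:comm}, the construction in Lemma~\ref{lem:circuit} achieves \eqref{eq:H0} with $K=O(\delta^{-1/(r+1)})$. In the proof of Theorem~\ref{thm:upper}, the uniform error and the realization as a network use only \eqref{eq:H0}. This gives the claim.
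\end{proof}

For $\kappa\ge1$ and $\gamma>n\kappa/(r+1)$, the two parts differ by a positive power of $1/\eps$. A network can thus be as close to $W$ as required and still be far too small to be a Lyapunov function on $\D$.

\begin{remark}
The smooth system $f_0$ also separates networks from polynomial certificates. By Lemma~\ref{lem:horseshoe}, its target is not H\"older continuous of any order above $(1+6/\log\Lambda)/\kappa$. Still, for $\kappa\ge1$, Theorem~\ref{thm:upper} gives networks of size $O(\eps^{-\eta})$ for every $\eta>0$.

Now let $V$ be a polynomial Lyapunov function on $\D$ whose region satisfies \eqref{eq:sandwich}, and let $\nu$ be the largest integer with $\nu(\log\Lambda+6)/\kappa+C_0<\ell$. On the ray $\{\vartheta=0,\ z=0\}$, we have $V<1$ at $\bar y-\Lambda^{-\nu}$ and $V\ge1$ at $\bar y$, for each $\bar y\in\mathcal C_\nu$. Counting zeros, in the spirit of \citet{zhao}, gives
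\[
\deg V\ge k^\nu\ge c\,\eps^{-\kappa\log k/(\log\Lambda+6)}.
\]
\end{remark}

\section{Conclusion and perspectives}\label{sec:conclusion}

For $C^r$ systems in dimension $n\ge3$ with sensitivity exponent $\kappa\ge1$, the worst-case exponent for the size in bits of an exact Lyapunov network within $\eps$ of $W$ is $n\kappa/r$. Taylor Lyapunov networks attain it, and no other family of forward-invariant certificates has a smaller exponent in VC dimension. For Gevrey data, the size is polylogarithmic.

Several questions remain. The upper bound holds for $n\le2$, but the lower bound uses a horseshoe, and we do not know the optimal exponent in the plane. We have not optimized the logarithmic factors or tracked how the constants depend on $n$. The rates refer to the level $1-\eps$ of $W$, and converting them into rates for the uncertified volume needs information on the boundary of the RoA. Finally, our theorems concern the existence of networks, and do not say whether training finds one of this size.

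\appendix

\section{Proof of the Gevrey statement in Lemma~\ref{lem:a}}\label{app:gevrey}

The flow of a periodic Gevrey field of order $s$ is Gevrey of order $s$ in the initial condition, uniformly for $t\in[0,1]$ \citep{komatsu}. This proves the claim for $\Phi$. Gevrey classes are closed under composition, so $\phi(\pi(\cdot,t))$ and $d_\Gamma(\pi(\cdot,t))$ are also uniformly Gevrey of order $s$.

We use a pointwise estimate. Suppose that $|\partial^\alpha g(x)|\le B^{|\alpha|}|\alpha|!^{\,s}$ for $|\alpha|\ge1$, and that $|F^{(j)}(g(x))|\le B_0\,j!$ for $j\ge0$. Then, with $k=|\alpha|$,
\begin{equation}\label{eq:faa}
|\partial^\alpha(F\circ g)(x)|\le B_0(2B)^kk!^{\,s}.
\end{equation}
Indeed, Fa\`a di Bruno's formula is a sum over the partitions $\Pi$ of $\{1,\dots,k\}$. Each partition satisfies $\prod_{\beta\in\Pi}|\beta|!\le k!$, and $\sum_\Pi|\Pi|!\prod_{\beta\in\Pi}|\beta|!=2^{k-1}k!$ for $k\ge1$.

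Fix $x$ with $d_*=d_*(x)>0$. Apply \eqref{eq:faa} to $F(v)=1/v$ and $g=d_\Gamma(\pi(\cdot,t))/d_\Gamma(\pi(x,t))$, with $B=C/d_*$. The Leibniz rule and integration in $t$ give, for $k\ge1$,
\[
|\partial^\alpha I(x)|\le(C/d_*)^{k+1}k!^{\,s}\le(C'/d_*^2)^kk!^{\,s},
\]
since $d_*$ is bounded above. Now apply \eqref{eq:faa} to $F(v)=e^{-v}$ and $g=I$, and use \eqref{eq:blowup}:
\[
|\partial^\alpha a(x)|\le C^{k+1}k!^{\,s}\,d_*^{-2k}e^{-c/\sqrt{d_*}}\le C^{k+1}k!^{\,s}\,c^{-4k}(4k)!.
\]
As $(4k)!\le4^{4k}k!^4$, this is a Gevrey bound of order $s+4$. On $\{d_*=0\}$ all derivatives of $a$ vanish, by the first part of the lemma applied for every $r$. \qed

\section{Proof of Lemma~\ref{lem:mlp}}\label{app:mlp}

\textit{Replacing products:} Treat an affine node as its product with $1$. Every node then has the form $\frac14((v+v')^2-(v-v')^2)$, with $v,v'$ affine in the previous layer. Since $\psi$ is not affine, there is $t_0$ with $\psi''(t_0)\ne0$. Put
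\[
\sigma_\tau(t)=\frac{\psi(t_0+\tau t)-2\psi(t_0)+\psi(t_0-\tau t)}{\tau^2\psi''(t_0)}.
\]
Since $\psi\in C^4$, we have $\sigma_\tau(0)=0$ and $\sigma_\tau'(t)=2t+O(\tau^2|t|^3)$ for $|\tau t|\le1$. Replace every square by $\sigma_\tau$. The result is an MLP with four neurons per node and $O(1)$ parameters per node and edge.

On the cube of radius $B+1$, each layer of the circuit has first and second derivatives at most $B^C$. If $\tau\le B^{-C}$, the replacement changes that layer by at most $\tau^2B^C$ in $C^1$ on this cube. By the chain rule and induction on $j$, the first $j$ layers change by at most $\tau^2B^{C'j}$ in $C^1(\D)$, as long as this quantity is below $1$. Choosing $\tau=B^{-C''\Delta}$ makes the final error at most $1/(2B)$. It also keeps all arguments of $\psi$ in $[t_0-1,t_0+1]$.

\textit{Rounding:} The parameters of this MLP are $B^{O(\Delta)}$. Perturb its nonzero parameters by at most $2^{-L}$. While the arguments of $\psi$ remain in $[t_0-2,t_0+2]$, each layer has first and second derivatives $B^{O(\Delta)}$ with respect to its inputs and parameters. The same induction bounds the change in these arguments, and the $C^1(\D)$ change in the output, by $2^{-L}B^{O(\Delta^2)}$. For a suitable $L=O(\Delta^2\log B)$, this is at most $1/(2B)$, and all parameters have modulus at most $2^L$. We round them to multiples of $2^{-L}$. \qed

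\end{document}
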